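\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathscr{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Local minimization of continuous selections]{On the complexity of
local minimization for continuous selections of polynomial functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of getting close to an approximately directionally
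stationary point of a continuous selection of polynomials in $n$ variables.
An oracle returns the value of the selection and the values and gradients of
the polynomials, and only oracle calls are counted. The worst case requires
exponentially many calls. We show that after a Gaussian perturbation of the
constant and linear coefficients, the complexity is $\exp(n^{1/5+o(1)})$.
Here the number of polynomials, the radius of the initial sublevel set, the
$C^2$ norms of the polynomials on a ball around it, and the inverses of the
noise level and of the tolerance are polynomially bounded in $n$. With high
probability, one deterministic algorithm succeeds within
$\exp(O(n^{1/5}\log^2n))$ calls on all such selections at once, whatever the
degrees. Conversely, there are linear functions whose perturbations admit,
with high probability, max-min selections requiring $\exp(\Omega(n^{1/5}))$
calls from any randomized algorithm. These selections depend on the
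perturbation.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the cost of locally minimizing a \emph{continuous
selection} of polynomials $f_1,\ldots,f_r$, that is, a continuous function
$f$ on $\RR^n$ with $f(x)\in\{f_1(x),\ldots,f_r(x)\}$ for all $x$. Following
Guo, Jiao and Kim \cite{GJK}, we call $f$ a CSP function. Every expression
built from the $f_i$ by maxima and minima is an example. In general, a CSP
function is neither weakly convex nor Clarke regular.

The critical point theory of continuous selections goes back to Jongen and
Pallaschke \cite{JP}; see also \cite{BKS,Scholtes}. It is proved in
\cite{GJK} that one generic choice of coefficients makes \emph{all}
continuous selections of $f_1,\ldots,f_r$ well behaved. Their critical points
are finite in number and nondegenerate, their critical values are distinct,
and those bounded from below are coercive. Genericity theorems of this kind
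(see also \cite{DIL}) are motivated by the hope that typical problems are
easier to solve than degenerate ones. They do not say how much easier.

The worst case is well understood. For weakly convex functions, a point near
an approximately stationary point can be found with polynomially many oracle
calls \cite{DD}. For Lipschitz functions, the much weaker Goldstein
stationarity can be reached by a randomized polynomial method \cite{ZLJSJ},
although not by a deterministic one \cite{DY,Kornowski}. Kornowski and Shamir
\cite{KS} showed that getting near an approximately stationary point takes
exponentially many calls even with randomization, and \cite{KPS} extends this
to regular functions. Testing stationarity is already hard for piecewise
affine functions; see \cite{Ye} and the references there. On the generic
side, Davis, Drusvyatskiy and Jiang \cite{DDJ} proved convergence to local
minimizers for Clarke regular functions, but their result is asymptotic.

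We measure the effect of genericity by the smoothed analysis of Spielman and
Teng \cite{ST}, keeping the order of quantifiers of \cite{GJK}. First the
constant and linear coefficients of the polynomials receive a small Gaussian
perturbation. Then an arbitrary continuous selection with a bounded initial
sublevel set is chosen. An algorithm may evaluate $f$, the $f_i$ and the
$\nabla f_i$. It has to find a point exponentially close to one at which no
unit direction decreases $f$ at a rate above $\varepsilon$. When the
parameters of the problem are polynomially bounded
(Definition~\ref{def:bounded}), we obtain the following: (i) with high
probability, $\exp(O(n^{1/5}\log^2n))$ calls suffice for all these
selections; (ii) $\exp(\Omega(n^{1/5}))$ calls can be necessary, even if the
$f_i$ are affine and known to the algorithm. Without the perturbation,
$2^{\Omega(n)}$ calls can be necessary. We know of no earlier subexponential
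bound for general continuous selections. The bounds concern oracle calls, not
arithmetic operations.

The exponent can be explained as follows. Generically at most $n+1$ of the
functions agree at a point, but $n+1+h$ of them may nearly agree. We show
that such a cluster can be traversed with about $\exp(\sqrt h)$ calls. To
build a cluster of this difficulty, one prescribes about $h^2$ coefficients
to about $\sqrt h$ digits each. The freedom to choose $n$ of the perturbed
functions pays for about $n$ digits. Thus $h^{5/2}\approx n$ and
$\sqrt h\approx n^{1/5}$. Larger clusters do occur, but we prove that they
lie near affine subspaces of dimension about $n^{2/5}$, where a second
algorithm handles them at the same cost.

The proofs use several known devices. In the upper bound, these are the
accumulation of small penalties \cite{BP}, rounding to a vertex of a polytope
\cite{BF} and random hitting sets \cite{HW}. In the lower bound, we arrange
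the hidden descent directions of \cite{KS} along a binary counter in the
spirit of \cite{KM}, and follow the progress of an algorithm as in
\cite{CDHS}. The noise is cancelled by a second moment argument like the one
for random partitioning \cite{KKLO}.

Section~\ref{sec:pre} collects notation and two lemmas.
Section~\ref{sec:main} formulates the problem and the main theorems.
Quantitative generic properties are proved in Section~\ref{sec:gen} and are
used in Section~\ref{sec:alg} to construct the algorithm. The lower bound is
proved in Section~\ref{sec:low}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or operator norm, $B(p,\rho)$ for the
closed ball with center $p$ and radius $\rho$, and $\BB:=B(0,1)$. The
cardinality of $J$ is $\#J$, the all-ones vector is $\one$, and the linear
part of an affine function $s$ is $ds$. A \emph{dyadic} number is an integer
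power of $2$. All constants in $O(\cdot)$ are absolute.

\subsection{Slopes}
The \emph{strong slope} of a locally Lipschitz function $f$ is
\[
 |\nabla f|(x):=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|}.
\]
For a CSP function, $|\nabla f|(x)\le\varepsilon$ means that
$f'(x;d)\ge-\varepsilon\|d\|$ for all $d$. In that case $x$ is a local
minimizer of $f+\varepsilon'\|\cdot-x\|$ for each $\varepsilon'>\varepsilon$,
so $f$ also has a Clarke subgradient of norm at most $\varepsilon$ at $x$.

\subsection{Independent subfamilies}
Vectors or linear forms are \emph{$\beta$-independent} if the matrix having
them as rows has a right inverse of norm at most $1/\beta$. The next lemma is
the usual maximal volume principle.

\begin{lemma}\label{lem:vol}
For finitely many vectors $w_i$ and $\beta>0$, there is an index set $T$ such
that
\begin{enumerate}[\upshape (i)]
\item each $w_j$, $j\in T$, has distance at least $\beta$ from the span of
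the $w_i$, $i\in T\setminus\{j\}$;
\item each $w_j$ has distance at most $\beta$ from the span of the $w_i$,
$i\in T$.
\end{enumerate}
If $T\ne\emptyset$, the $w_i$, $i\in T$, are $\beta/\sqrt{\#T}$-independent.
\end{lemma}
\begin{proof}
Maximize $\beta^{-\#T}\|\bigwedge_{i\in T}w_i\|$. The columns of the
pseudo-inverse have as norms the reciprocals of the distances in (i).
\end{proof}

\subsection{A small ball estimate}
\begin{lemma}\label{lem:ball}
Let $\xi$ consist of at most $N^2$ independent real random variables with
densities at most $N$. Let $\phi_1,\ldots,\phi_K$ be quotients of polynomials
in $\xi$ of degree at most $N$. Then for $A>0$,
\[
 \PP\Big(\max_j|\phi_j(\xi)|\le1,\
 \|\nabla\phi_1\wedge\cdots\wedge\nabla\phi_K\|\ge A^K\Big)
 \le(2N^5/A)^K.
\]
\end{lemma}
\begin{proof}
There are at most $N^{2K}$ sets of $K$ variables. By the Cauchy--Binet
formula, the Jacobian with respect to one of them has modulus at least
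$(A/N)^K$. Fix such a set and condition on the other variables. By B\'ezout's
theorem, a point of $[-1,1]^K$ has at most $N^K$ nonsingular preimages. By
the area formula, the relevant set has volume at most $2^KN^K(N/A)^K$. The
density on it is at most $N^K$.
\end{proof}

\section{Local minimization of continuous selections}\label{sec:main}

Let $\mc(f_1,\ldots,f_r)$ be the set of continuous selections of
$f_1,\ldots,f_r\in\RR[x]$ on $\RR^n$.

\begin{definition}
Let $f\in\mc(f_1,\ldots,f_r)$. An \emph{oracle call} at $x$ returns $f(x)$
and all $f_i(x)$ and $\nabla f_i(x)$. Computation between calls is free. An
\emph{$(\varepsilon,\eta)$-solution} is a point within distance $\eta$ of a
point $x^*$ with $|\nabla f|(x^*)\le\varepsilon$.
\end{definition}

The following piecewise affine version of the idea of \cite{KS} shows that
some genericity is needed.

\begin{example}\label{ex:hard}
Let $\pi$ be a vector with entries $\pm1$. If the sign vector of $x$ is
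neither $\pi$ nor $-\pi$, then for every real $t$ there is an $i$ with
$t\pi_ix_i\le0$. Together with the triangle inequality this gives
\begin{equation}\label{eq:miss}
 \|x-t\pi\|_\infty\ge\max\{|t|,\|x\|_\infty/2\}.
\end{equation}
On $\RR\times\RR^{n-1}$, let $f$ be the minimum of the two convex functions
\[
 -t+3\max\{|t|,\|x\|_\infty/2\},\qquad
 -t+3\max\{-t,\,t-1,\,\|x-t\pi\|_\infty\}.
\]
They exceed their minima by at least the $\ell_\infty$-distance to $0$ and to
$(1,\pi)$, respectively, and they agree at $0$. So $|\nabla f|\ge n^{-1/2}$
except at $(1,\pi)$. The function $f$ is selected from $O(n)$ affine
functions not depending on $\pi$. By \eqref{eq:miss}, it equals the first
function unless $\pm\pi$ is guessed. Hence a $(1/n,1/2)$-solution requires
$2^{\Omega(n)}$ calls.
\end{example}

\begin{definition}\label{def:bounded}
Let $g_1,\ldots,g_r\in\RR[x]$, $0<\sigma\le1\le R$ and $N\ge2$. These data
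are \emph{$N$-bounded} if $n,r,R,1/\sigma\le N$ and
$|g_i|,\|\nabla g_i\|,\|\nabla^2g_i\|\le N$ on $2R\BB$. Their
\emph{perturbation} is
\[
 f_i(x):=g_i(x)+\langle a_i,x\rangle+b_i,\qquad i=1,\ldots,r,
\]
where the $b_i$ and the entries of the $a_i$ are independent centered
Gaussians with variance $\sigma^2$. A function $f\in\mc(f_1,\ldots,f_r)$ is
\emph{admissible} if $\{x:f(x)\le f(0)\}\subseteq R\BB$.
\end{definition}

\begin{theorem}\label{th:upper}
There is a deterministic algorithm, given $R$ and $N$, with the following
property. For any $N$-bounded data, with probability at least $1-2^{-n}$ over
the perturbation, it returns a $(1/N,2^{-N})$-solution for every admissible
$f\in\mc(f_1,\ldots,f_r)$ after at most
\[
 \exp\big(O(n^{1/5}\log^2N)\big)
\]
oracle calls.
\end{theorem}

\begin{theorem}\label{th:lower}
There is $c>0$ such that for all large $n$ there are $n^{20}$-bounded data,
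with all $g_i$ linear, for which the following holds with probability
$1-o(1)$ over the perturbation. For every randomized algorithm making at most
$\exp(cn^{1/5})$ oracle calls, even one that knows $f_1,\ldots,f_r$, there is
an admissible max-min selection $f\in\mc(f_1,\ldots,f_r)$ for which it
returns an $(n^{-20},\exp(-n^{1/5}))$-solution with probability $o(1)$.
\end{theorem}

\begin{remark}
The degrees do not appear in Theorem~\ref{th:upper}. By conditioning, the
theorem also applies when the coefficients of higher degree are perturbed
independently of the $a_i$ and $b_i$, as long as the data remain $N$-bounded.
\end{remark}

The theorems are proved in Sections~\ref{sec:alg} and~\ref{sec:low}. A CSP
function need not be a max-min combination of the $f_i$. The algorithm uses
instead the next lemma, a curved version of the lemma behind the max-min
representation of piecewise affine functions (cf.\ \cite{BKS,Ovchinnikov}).

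\begin{lemma}\label{lem:compare}
Let $f\in\mc(f_1,\ldots,f_r)$ and $J(y):=\{i:f_i(y)\le f(y)\}$. If
$\|\nabla^2f_i\|\le1$ on the segment $[y,x]$ for all $i$, then
\[
 f(x)\le\max_{i\in J(y)}f_i(x)+\|x-y\|^2.
\]
\end{lemma}
\begin{proof}
Parametrize the segment from $y$ to $x$ by $[0,1]$ and put $a:=\|x-y\|^2$.
Subtract from $f$ and the $f_i$ the quadratic with second derivative $a$ that
agrees with $f$ at both ends. We get a piecewise polynomial function $u$ with
$u(0)=u(1)=0$, selected from polynomials $u_i$ with $-2a\le u_i''\le0$. There
are $t$ and $i$ with $u_i(t)=0$ and $u_i'(t)\ge0$. Indeed, take $t=0$ if
$u'(0+)\ge0$, and the first positive zero of $u$ otherwise. Then $u_i(0)\le0$
and $u_i(1)\ge-a$, as required.
\end{proof}

\section{Quantitative genericity for continuous selections}\label{sec:gen}

We first normalize. With probability at least $1-2^{-n-1}$, all noise
coefficients have modulus at most $10N$. Rescale $x$ by $R$, divide all
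functions by $N^8$, and then rename $\lceil N^{100}\rceil$ as $N$. Put
\[
 m:=\max\{10,\lceil n^{1/5}\rceil\},\qquad D:=n+1\le2m^5.
\]
In this section and the next we may thus assume that $R=1$, $N\ge2^{100}$ and
$n,r,m^5\le\sqrt N$. The $a_i$ are spherical Gaussians, all noise
coefficients have standard deviation at least $1/N$, and
\begin{equation}\label{eq:norm}
 |f_i|,\ \|\nabla f_i\|,\ \|\nabla^2f_i\|\le1\quad\text{on }2\BB.
\end{equation}
It still suffices to find a $(1/N,2^{-N})$-solution. Below, the
\emph{failure probability} of a statement is the probability that
\eqref{eq:norm} holds and the statement does not. Put
\[
 \delta:=N^{-20m},\qquad\delta_*:=N^{-20m^5},\qquad M:=4N^{20m}.
\]

The first result is a quantitative form of
\cite[Propositions 4.1 and 4.2]{GJK}.

\begin{proposition}\label{prop:active}
With failure probability at most $N^{-m^5}$, the following hold for all
$x\in2\BB$, $v\in\RR$ and $U\subseteq\{i:|f_i(x)-v|\le\delta\}$.
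\begin{enumerate}[\upshape (i)]
\item $\#U\le D+m^4$.
\item If $\#U\le D+m^2$, then the vectors $(\nabla f_i(x),-1)$, $i\in U$, are
$\delta$-independent after at most $2m^2$ of them are deleted.
\item If $|f_i(x)-v|\le\delta_*$ for all $i\in U$, then these vectors are
$\delta_*$-independent.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $g\in\{m,m^5\}$ and $\beta:=N^{-20g}$. Fix a $\beta$-net of
$2\BB\times[-2,2]$ with at most $(9/\beta)^D$ points. Suppose that
$U\neq\emptyset$ and $|f_i(x)-v|\le\beta$ for $i\in U$. At a net point
$(x',v')$ within $\beta$ of $(x,v)$ we have $|f_i(x')-v'|\le3\beta$. Apply
Lemma~\ref{lem:vol} with threshold $N\beta$ to the vectors
$(\nabla f_i(x'),-1)$, $i\in U$. We get $T\subseteq U$ with
$1\le t:=\#T\le D$; put $j:=\#U-t$. The vectors $(\nabla f_i(x),-1)$,
$i\in T$, are $\beta$-independent, because
$N\beta/\sqrt D-\sqrt D\beta\ge\beta$. Each of the other $j$ gradients at
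$x'$ lies within $2N\beta$ of the affine hull of those indexed by $T$. This
hull has codimension at least $D-t$.

Fix the net point and the sets $T\subseteq U$, with $j\ge1$. Given all $a_i$,
each condition on a value has probability at most $3N\beta$. Given the $a_i$,
$i\in T$, each condition on a gradient has probability at most
$(2N^2\beta)^{D-t}$. The total exponent of $\beta$ is $D+E$, where
\[
 E:=j+(j-1)(D-t).
\]
Summing over the net and over at most $N^{t+j}$ pairs of sets gives at most
$N^{4D}(N^3\beta)^E$. If $gE\ge m^5$, this is at most $N^{-9m^5}$. So, with
the stated failure probability, always $j=0$ or $gE<m^5$.

For $g=m^5$ this forces $j=0$, which is (iii). For $g=m$ it gives $j<m^4$,
which implies (i). If moreover $t+j\le D+m^2$, then $D-t\ge j-m^2$, and
$j>2m^2$ would give $E\ge2m^4$. This proves (ii).
\end{proof}

For $0<\varrho\le N^{-3}$, fix a $(\varrho/4)$-net $\mathcal N_\varrho$ of
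$2\BB\times[-2,2]$ with at most $(30/\varrho)^D$ points. To a point
$o=(c,v_c)$ of this net we attach the \emph{residuals}
\begin{equation}\label{eq:res}
 s_i(x,v):=f_i(c)+\langle\nabla f_i(c),x-c\rangle-v.
\end{equation}
They are affine and $2$-Lipschitz on $\RR^D$. We now show that the points
where too many residuals are small lie near a subspace of low dimension.

\begin{proposition}\label{prop:flat}
For each such $\varrho$, the following holds with failure probability at most
$N^{-m^5}$. Let $o\in\mathcal N_\varrho$, $h\in\{m^2,m^3\}$ and
$U\subseteq\{i:|s_i(o)|\le2\varrho\}$ with $\#U\le D+mh$. Then there is a
possibly empty affine subspace $\mathcal L\subseteq\RR^D$ of dimension at
most $m^2$ with this property: if $q\in B(o,\varrho)$,
$0<\beta\le\varrho/M$, and $|s_i(q)|\le\beta$ for more than $D+h$ indices
$i\in U$, then $\dist(q,\mathcal L)\le M\beta$.
\end{proposition}
\begin{proof}
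Fix $o,h,U$; we may assume $\#U>D+h$. Put $k:=m^2$, $M_0:=M/4$ and
\[
 X_i:=(\nabla f_i(c),\,-1,\,s_i(o)/\varrho)\in\RR^{D+1},
\]
so that $s_i(q)=\langle X_i,(q-o,\varrho)\rangle$. Let $\mathcal Z$ be the
set of $z$ with $|\langle X_i,z\rangle|\le1$ for more than $D+h$ indices
$i\in U$. Write $\bar z$ for $z$ with its $D$-th coordinate deleted.

Suppose first that all $\bar z$, $z\in\mathcal Z$, lie within $M_0$ of a
linear subspace $V$ of dimension less than $k$. Take
$\mathcal L:=\{(x,v):(x-c,\varrho)\in V\}$. For $q=(x,v)$ as in the
statement, some $(w,w_0)\in V$ is within $M_0\beta\le\varrho/4$ of
$(x-c,\varrho)$. Then $\|\varrho w/w_0-(x-c)\|\le4M_0\beta$, as required.

Otherwise, a greedy choice gives $z_1,\ldots,z_k\in\mathcal Z$ with
$\|\bar z_1\wedge\cdots\wedge\bar z_k\|\ge M_0^k$. Let $S_a\subseteq U$
consist of $D+h+1$ indices with $|\langle X_i,z_a\rangle|\le1$. Almost
surely, any $D+1$ of the $X_i$ are independent. Choose $T_a\subseteq S_a$ of
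size $D+1$ maximizing $|\det X_{T_a}|$. The vector $z_a$ is a combination of
the columns of $X_{T_a}^{-1}$ with coefficients in $[-1,1]$. By
multilinearity, we can pick one column $u_a$ for each $a$ so that
\begin{equation}\label{eq:event}
 \|\bar u_1\wedge\cdots\wedge\bar u_k\|\ge(M_0/N)^k,\qquad
 |\langle X_j,u_a\rangle|\le1\quad(j\in S_a\setminus T_a).
\end{equation}
The second inequality follows from Cramer's rule and the choice of $T_a$.

There are $K:=kh$ functions $\phi_{a,j}:=\langle X_j,u_a\rangle$. Each is a
quotient of determinants of order $D+1$. Its gradient with respect to the
random entries of the $X_i$ is $\lambda_{a,j}\otimes\bar u_a$, where
$\lambda_{a,j}\in\RR^U$ is the $j$-th unit vector plus a vector supported on
$T_a$. Hence $\|\bigwedge_j\lambda_{a,j}\|\ge1$ for each $a$. Orthogonalizing
the $\bar u_a$ successively, we see that the wedge product of all $K$
gradients has norm at least $(M_0/N)^K$.

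Given the gradients, the $s_i(o)$ are independent with densities at most $N$.
So the probability that \eqref{eq:event} holds and $|s_i(o)|\le2\varrho$ on
$U$ is at most $(4\varrho N)^{\#U}$ times the probability of \eqref{eq:event}
when the last entries of the $X_i$ are replaced by independent uniform
variables on $[-2,2]$. By Lemma~\ref{lem:ball}, the latter is at most
$(2N^6/M_0)^K$. Since $\#(U\setminus T_a)<mh$, there are at most $N^{2mK}$
choices of all the $S_a$, $T_a$ and columns. Their total contribution is at
most $(4\varrho N)^{\#U}N^{-17mK}$. Finally, the sum of $(4\varrho N)^{\#U}$
over $o$, $h$ and $U$ is at most $N^{3D}$. As $mK\ge m^5$ and $D\le2m^5$, the
claim follows.
\end{proof}

\section{A descent algorithm for continuous selections}\label{sec:alg}

\subsection{Scales and linear models}
Put $L:=\lceil5\log_{3/2}N\rceil$ and, for $0\le l\le L$,
\[
 \varrho_l:=N^{-21m(3/2)^l},\qquad\gamma_l:=\frac{64^{\,l-L}}{12N}.
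\]
Then $\gamma_l\ge N^{-53}$ and $2^{-N^6}\le\varrho_L\le2^{-N^5}$. We assume
\eqref{eq:norm}, Proposition~\ref{prop:active}, and
Proposition~\ref{prop:flat} for all $\varrho_l$. This event has probability
at least $1-2^{-n}$ and does not involve $f$. Whenever a procedure below
identifies a $(1/N,2^{-N})$-solution, the whole algorithm stops. This
alternative is understood in every statement of the section.

\begin{proposition}\label{prop:level}
Let $0\le l\le L$ and $\|x\|\le1+2\sum_{j<l}\varrho_j$. With
$Q_l\le N^{O(m(L-l+1))}$ calls one can find $x'\in B(x,2\varrho_l)$ such that
\[
 f(x')+\gamma_l\|x'-x\|\le f(x)-\gamma_l\varrho_l/500.
\]
\end{proposition}

The proof is by downward induction on $l$ and takes up most of the section.
Fix $l$ and $x$, and put
\[
 \varrho:=\varrho_l,\quad\zeta:=5\varrho^2,\quad p_0:=(x,f(x)+\zeta),\quad
 \mathcal W:=B(p_0,\varrho/4),\quad Q:=Q_{l+1}+N,
\]
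where $Q_{L+1}:=0$. Choose $o=(c,v_c)\in\mathcal N_\varrho\cap\mathcal W$ and
obtain the residuals \eqref{eq:res} by one call. If $|s_i|\le\varrho/4$
somewhere on $\mathcal W$, then $|s_i(o)|\le2\varrho\le\delta$. So the
results of Section~\ref{sec:gen} apply to all such indices, and
Proposition~\ref{prop:active}(iii) applies to them when $l=L$.

Let $v(q)$ be the last coordinate of $q\in\RR^D$ and $e$ the last unit
vector. Our model for the epigraph of $f$ is the unknown set
\[
 \Omega:=\bigcup_{y\in B(c,\varrho)}\{q:s_i(q)\le0\text{ for all }i\in J(y)\}.
\]
By definition,
\begin{equation}\label{eq:mono}
 p\in\Omega\ \Longrightarrow\
 C(p):=\{q:s_i(q)\le0\text{ whenever }s_i(p)\le0\}\subseteq\Omega.
\end{equation}
By Lemma~\ref{lem:compare} and Taylor's formula, for $y\in B(c,\varrho)$,
\begin{equation}\label{eq:approx}
 f(y)\le t-\zeta\ \Longrightarrow\ (y,t)\in\Omega\ \Longrightarrow\
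 f(y)\le t+\zeta.
\end{equation}
A \emph{$(\gamma,\Delta)$-step} from $p$ is a point $q\in\Omega$ with
$v(q)+\gamma\|q-p\|\le v(p)-\Delta$. It decreases by at least $\Delta$ every
function $F$ for which $F-v$ is $\gamma$-Lipschitz. From now on the oracle is
used in only two ways.

\emph{Trials.} Let $C\subseteq\mathcal W$ be compact and $F$ be
$2$-Lipschitz. To \emph{try} $C$, we take a minimizer $(y,t)$ of $F$ on $C$,
if $C\ne\emptyset$, and \emph{accept} $(y,t+2\zeta)$ if $f(y)\le t+\zeta$. By
\eqref{eq:approx}, accepted points lie in $\Omega$. If
$\emptyset\ne C\subseteq\Omega$, a point is accepted, and its value is at
most $\min_CF+4\zeta$.

\emph{Basic steps.} Let $l<L$ and $p=(y,t)\in\Omega\cap\mathcal W$. Apply
Proposition~\ref{prop:level} for $l+1$ at $y$ to get $y'$, and put
$A:=f(y)-f(y')$. The point $q:=(y',t-A+2\zeta)$ lies in $\Omega$ by
\eqref{eq:approx}. Moreover, $v(p)-v(q)\ge0.9A$ and
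$\|q-p\|\le2A/\gamma_{l+1}$. So with $Q$ calls we get a
$(16\gamma_l,\Delta_0)$-step, where
\[
 \Delta_0:=\gamma_{l+1}\varrho^{3/2}/1250\ge200\zeta.
\]

Every point returned below is in $\mathcal W$, is an accepted point, or is a
basic step from $\mathcal W$. In particular \eqref{eq:approx} applies to it.

For $h,\gamma>0$, let $\mathsf S(h,\gamma)$ be the following statement.
\begin{quote}
If $p\in\Omega$, $B(p,\rho)\subseteq\mathcal W$, and $|s_i(p)|\le\rho$ for at
most $D+h$ indices, then a $(\gamma,\gamma\rho/100)$-step from $p$ can be
found with $N^{O(m)}Q$ calls.
\end{quote}
When $l=L$, it is required only for $\rho=\varrho/4$.

\subsection{Small clusters}
In this subsection we prove $\mathsf S(m^2,\gamma)$, where
$\gamma:=4\gamma_l$ if $l<L$ and $\gamma:=\gamma_L$ if $l=L$. Put
\[
 \theta:=\gamma/N^3,\qquad\Theta:=N^4/\theta\in[N^7,N^{60}],\qquad
 \tau:=\begin{cases}\Delta_0,&l<L,\\2^{-N^2},&l=L.\end{cases}
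\]

\begin{definition}
A \emph{frame} consists of index sets $Z\subseteq I$, a list $\Lambda$ of
linear forms of norm at most $2$, a point $p\in\Omega$ and a number
$\Delta\in(0,1]$. Its \emph{penalty} and \emph{region} are
\[
 P(q):=\theta\sum_{i\in Z}|s_i(q)|+\theta\sqrt{\|\Lambda(q-p)\|^2+\Delta^2},
 \qquad K:=\{q:P(q)\le4\Delta\}.
\]
We require that
\begin{enumerate}[\upshape (i)]
\item the $ds_i$, $i\in I$, together with $\Lambda$ span $(\RR^D)^*$, and the
\emph{excess} $h:=\#I+\#\Lambda-D$ is at most $5m^2$;
\item $P(p)\le\Delta$, and no $s_i$ with $i\notin I$ has a zero in $K$.
\end{enumerate}
\end{definition}

A \emph{task} is a frame together with an objective $F$. To \emph{solve} it
is to find $q\in\Omega$ with $F(q)\le F(p)-\Delta$. We allow only the
following tasks.
\begin{itemize}
\item In an \emph{initial task}, $F-v$ is $2\gamma$-Lipschitz, the
$\Delta$-neighborhood of $K$ lies in $\mathcal W$, and $F$ is affine on it.
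If $l=L$, we also require $\Delta\ge\tau\varrho$.
\item A \emph{subtask} of a task has objective $F+P$ and a frame with
$I'\subseteq I$, $\Lambda'\supseteq\Lambda$, $K'\subseteq K$, $h'\le h-4m$
and $\Delta'\le\Delta$. If $l=L$, we also require $\Delta'\ge\tau^2\Delta$.
\end{itemize}
For any task, $F':=F+P$ is thus the sum of an initial objective and at most
$2m$ penalties. Consequently $F'-v$ is $3\gamma$-Lipschitz, and on $K$
\begin{equation}\label{eq:form}
 F'(q)=\lambda(q)+\sum_{i\in I}\omega_i|s_i(q)|+G(\Lambda q)
\end{equation}
with $\lambda$ affine. Both $P$ and $F'-\lambda$ are $1$-Lipschitz functions
of the vector $(s_I(q),\Lambda q)$, and $P$ is also $1$-Lipschitz in $q$. If
$l=L$, then $\Delta\ge\tau^{4m+1}\varrho$, and so $\zeta\le\tau^2\Delta$.

\begin{lemma}\label{lem:start}
For any task and $q\in\Omega\cap K$, one can find with $Q$ calls a point
$q'\in\Omega$ such that $F'(q')\le F'(q)-\max\{\tau\Delta,8\zeta\}$.
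\end{lemma}
\begin{proof}
If $l<L$, take a basic step. Let $l=L$ and $\kappa:=\delta_*^4$. For some
$\beta=\kappa^j\Delta$ with $1\le j\le r+1$, no $|s_i(q)|$ lies in
$(\kappa\beta,\beta]$. Note that $\delta_*^2\beta\ge\tau\Delta$. Put
$Z_0:=\{i:|s_i(q)|\le\kappa\beta\}$. The $ds_i$, $i\in Z_0$, are
$\delta_*$-independent. So these $s_i$ have a common zero $q_0$ within
$N\delta_*^3\beta$ of $q$. The other residuals have no zero in
$B(q_0,\beta/4)$, and $q_0\in\Omega$ by \eqref{eq:mono}.

For each $S\subseteq Z_0$ with $\#S\le1$, try the set
\[
 \{q'\in B(q_0,\beta/4):s_i(q')\le0\text{ for }i\in Z_0\setminus S\}
\]
with the objective $F'$. If an accepted point improves on $q$ by
$\delta_*^2\beta$, we are done. Otherwise, by \eqref{eq:mono}, every
$q'\in\Omega\cap B(q_0,\beta/4)$ with at most one positive $s_i$, $i\in Z_0$,
satisfies
\begin{equation}\label{eq:edges}
 F'(q')\ge F'(q_0)-2\delta_*^2\beta.
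\end{equation}
We show that in this case $q_0=(y,t)$ yields a solution $y$.

Put $\rho:=\delta_*\beta/N$, and let $q_0+d\in\Omega$ with $\|d\|\le\rho$.
Write $d=d_0+\sum_{j\in Z_0}d_j$, where $ds_i(d_j)=0$ for
$i\in Z_0\setminus\{j\}$ and all summands have norm at most $2\beta/N$. Each
$q_0+d_j$ lies in $C(q_0+d)$, so \eqref{eq:edges} applies to it. On
$B(q_0,\beta/4)$, the function $F'$ is a combination of the $|s_i|$,
$i\in Z_0$, plus a smooth function with Hessian of norm at most $1/\Delta$.
Therefore
\[
 F'(q_0+d)-F'(q_0)\ge\sum_j\big(F'(q_0+d_j)-F'(q_0)\big)-\frac{\beta^2}{\Delta}
 \ge-N\delta_*^2\beta\ge-\gamma\rho.
\]
Hence $v\ge t-4\gamma\rho$ on $\Omega\cap B(q_0,\rho)$. For
$y'\in B(y,\rho/2)$ we get $(y',t-5\gamma\rho)\notin\Omega$, and
\eqref{eq:approx} gives $f(y')>f(y)-6\gamma\rho$. So
$f+12\gamma\|\cdot-y\|$ attains its minimum over $B(y,\rho/2)$ at an interior
point. There $|\nabla f|\le12\gamma=1/N$. Since $\rho\le2^{-N}$, the point
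$y$ is a solution.
\end{proof}

The next lemma is the core of the algorithm. We first test all ways of making
$8m$ residuals positive. Any point that beats these tests must have many
residuals far from zero. We can ignore those residuals for a while, and this
lowers the excess.

\begin{lemma}\label{lem:task}
Every task can be solved with $N^{O(m)}Q$ calls.
\end{lemma}
\begin{proof}
Call $q\in\Omega$ \emph{pending} if $F'(q)\le F'(p)$ and $q$ does not solve
the task. A pending point satisfies $P(q)\le2\Delta$ and
$F'(q)\ge F'(p)-2\Delta$. We decrease $F'$ from $p$ until the current point
is no longer pending.

\emph{Step 1: the tests.} For each $S\subseteq I$ with $\#S\le8m$, try
$\{q\in K:s_i(q)\le0,\ i\in I\setminus S\}$ with the objective $F'$. Move to
the best among $p$ and the accepted points, and let $F^*$ be its value. By
\eqref{eq:mono},
\begin{equation}\label{eq:cert}
 F'(q)\ge F^*-4\zeta\quad\text{if }q\in\Omega\cap K\text{ and }
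 \#\{i\in I:s_i(q)>0\}\le8m.
\end{equation}
Now apply Lemma~\ref{lem:start}. From then on, as long as the current point
$q$ is pending, $E:=F^*-F'(q)$ satisfies
$\max\{\tau\Delta,8\zeta\}\le E\le2\Delta$. We repeat Steps 2--4.

\emph{Step 2: a sparse point.} Put $c_j:=E\Theta^{-j/m}$. Let $k\ge m$ be the
least integer for which there is $p'\in C(q)$ with
\begin{equation}\label{eq:sparse}
\begin{gathered}
 F'(p')\le F'(q)+c_k,\qquad P(p')\le P(q)+c_k,\\
 \#\{i\in I:|s_i(p')|>c_k\}\le k.
\end{gathered}
\end{equation}
The choice $p'=q$ shows that $k\le\max\{m,r\}$. If $k\le8m$, then $p'+c_ke$
contradicts \eqref{eq:cert}, because its value is at most
$F^*-E+3E/\Theta$. Hence $k>8m$. Fix $p'$ and put
$S:=\{i\in I:|s_i(p')|>c_k\}$.

Let $\mathcal A$ be the injective linear map $d\mapsto(ds_I(d),\Lambda d)$.
Let $W$ be the orthogonal projection onto the complement of its range, with
columns $w_i$ of norm at most $1$. Apply Lemma~\ref{lem:vol} to the vectors
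$s_i(p')w_i$, $i\in S$, with threshold
$\beta:=c_{k-m}/N^2=\Theta c_k/N^2$. This gives $T\subseteq S$.

\emph{Step 3: we have $\#T\ge k-m-2$.} For $\xi\in\RR_{\ge0}^S$, let $y(\xi)$
have entries $(\xi_i-1)s_i(p')$ for $i\in S$ and $0$ elsewhere. Let $d(\xi)$
be the least squares solution of $\mathcal Ad=y(\xi)$. Impose the affine
equations
\begin{gather*}
 \sum_{i\in S}\xi_i=\#S,\qquad
 \sum_{i\in S\cap Z}(\xi_i-1)|s_i(p')|=0,\qquad
 \langle Wy(\xi),w_j\rangle=0\quad(j\in T),\\
 d\lambda(d(\xi))+\sum_{i\in S}\omega_i(\xi_i-1)|s_i(p')|=0.
\end{gather*}
They hold for $\xi=\one$. So they have a nonnegative solution $\xi$ with at
most $\#T+3$ nonzero entries. By Lemma~\ref{lem:vol}(ii),
\[
 \|\mathcal Ad(\xi)-y(\xi)\|=\|Wy(\xi)\|\le\beta\sum_{i\in S}|\xi_i-1|
 \le2N\beta.
\]
Thus, up to an error of norm $2N\beta$, moving from $p'$ to $p'+d(\xi)$
multiplies $s_i$ by $\xi_i$ for $i\in S$ and fixes the other entries of
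$(s_I,\Lambda)$. By the second equation, $P$ grows by at most $2N\beta$, so
we stay in $K$. By \eqref{eq:form} and the last equation, $F'$ also grows by
at most $2N\beta$.

Put $p'':=p'+d(\xi)+2N\beta e$. Then $p''\in K$, and hence
$p''\in C(p')\subseteq C(q)$. At $p''$, both $F'$ and $P$ exceed their values
at $q$ by at most $c_k+6N\beta\le c_{k-m}$. All but $\#T+3$ of the
$|s_i(p'')|$, $i\in I$, are at most $c_{k-m}$. By the minimality of $k$, we
get $\#T+3>k-m$.

\emph{Step 4: the subtask.} Consider the frame at $p'$ given by
\[
 I':=I\setminus T,\quad Z':=I\setminus S,\quad
 \Lambda':=\big(\Lambda,(ds_i)_{i\in S\setminus T}\big),\quad\Delta':=2c_k.
\]
Since $W\mathcal A=0$, Lemma~\ref{lem:vol}(i) gives, for all $d$ and
$j\in T$,
\begin{equation}\label{eq:dep}
 \frac{|ds_j(d)|}{|s_j(p')|}\le\frac1\beta
 \Big(\sum_{i\in I'}|ds_i(d)|+\|\Lambda d\|_1\Big).
\end{equation}
In particular, the new forms still span. By Step 3 and $k>8m$,
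\[
 h'=h+\#S-2\#T\le h-k+2m+4\le h-k/2.
\]
Next, $P'(p')\le\theta(N+2)c_k\le\Delta'$. If $p'+d\in K'$, then the bracket
in \eqref{eq:dep} is at most $8\sqrt Nc_k/\theta+Nc_k\le Nc_k/\theta$. So the
left side is at most $N^3/(\theta\Theta)=1/N$. It follows that no $s_j$,
$j\in T$, has a zero in $K'$, and that on $K'$
\[
 P\le(1+1/N)P(p')+Nc_k\le4\Delta.
\]
Thus $K'\subseteq K$. Finally $\Delta'\le\Delta$, and
$\Delta'\ge\tau^2\Delta$ if $l=L$. So this frame defines a subtask. Solving
it recursively gives a new current point with value at most
$F'(p')-2c_k\le F'(q)-c_k$.

\emph{Step 5: the count.} A round with a given $k$ multiplies $E$ by at least
$1+\Theta^{-k/m}$. Since $\log(2/\tau)\le2N^6$, there are at most
$N^7\Theta^{k/m}$ such rounds. Let $\nu(h)$ be the largest number of calls
used on a task of excess at most $h$, with $\nu(h):=0$ for $h<0$. Then
\[
 \nu(h)\le N^{8m}+Q+\sum_{8m<k\le N}N^7\Theta^{k/m}\nu(h-k/2).
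\]
As $N^8\Theta^{-8}\le1/2$, induction gives
$\nu(h)\le2(N^{8m}+Q)\Theta^{4h/m}$. Now use $h\le5m^2$.
\end{proof}

\begin{lemma}\label{lem:small}
The statement $\mathsf S(m^2,\gamma)$ holds.
\end{lemma}
\begin{proof}
Given $p$ and $\rho$, put $\rho_1:=\rho/100$ and
\[
 H(q):=v(q)+2\gamma\sqrt{\|q-p\|^2+\rho_1^2},
\]
\[
 \beta:=\frac{\theta\delta^2\rho_1}{20N},\qquad
 \beta':=\frac{\delta\beta}N,\qquad\Delta:=\frac{\theta\delta\beta'}{10}.
\]
Suppose that $q\in\Omega$ has $H(q)\le H(p)$ and is not the required step.
Then $\|q-p\|\le3\rho_1$ and $H(q)\ge H(p)-3\gamma\rho_1$. Since
$\rho_1/\Delta=N^{O(m)}$, it suffices to decrease $H$ by $\Delta/2$ from any
such $q$ by solving one task.

Let $H_1$ be the tangent affine function of $H$ at $q$, and let
$F:=\max\{H,H_1+\Delta/2\}$. On $B(q,\beta)$ we have
$H-H_1\le\gamma\beta^2/\rho_1\le\Delta/2$, so $F$ is affine there.

The set $U:=\{i:|s_i(q)|\le\beta\}$ has at most $D+m^2$ elements. By
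Proposition~\ref{prop:active}(ii), there is $T\subseteq U$ with
$\#(U\setminus T)\le2m^2$ such that $ds_T$ has a right inverse $\mathcal R$
of norm at most $1/\delta$. Consider the points $q+\mathcal Rt$,
$t\in\RR^T$, subject to the following conditions:
\begin{itemize}
\item if $0<|s_i(q)|<\beta'$, then $s_i(q)+t_i$ lies between $0$ and
$\beta'\operatorname{sign}s_i(q)$, and otherwise $t_i=0$;
\item $H_1$ and the $s_i$, $i\in U\setminus T$, keep their values at $q$.
\end{itemize}
These $t$ form a polytope containing $0$. At a vertex, at most $2m^2+1$
coordinates are interior to their intervals. The corresponding point $p'$
lies in $B(q,\beta/8)\cap C(q)$ and has $F(p')=F(q)$. Put
\[
 I:=\{i:|s_i(p')|<\beta'\}\subseteq U,\qquad Z:=\{i\in T:s_i(p')=0\}.
\]
Let $\Lambda$ be an orthonormal basis of the forms orthogonal to the $ds_i$,
$i\in Z$. The excess is $\#(I\setminus Z)\le4m^2+1$. The region lies in the
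ball about $p'$ of radius $4\Delta/(\theta\delta)=0.4\beta'$, where no $s_i$,
$i\notin I$, vanishes. So we have an initial task. A solution $q'$ satisfies
$H(q')\le F(q')\le F(q)-\Delta=H(q)-\Delta/2$.
\end{proof}

\subsection{Large clusters}
\begin{lemma}\label{lem:large}
Let $l<L$, $h\in\{m^2,m^3\}$ and $\gamma\in\{\gamma_l,2\gamma_l\}$. Then
$\mathsf S(h,2\gamma)$ implies $\mathsf S(mh,\gamma)$.
\end{lemma}
\begin{proof}
Given $p$ and $\rho$, let $\mathcal L$ be the subspace of
Proposition~\ref{prop:flat} for $U:=\{i:|s_i(p)|\le\rho\}$. It can be
determined from the residuals alone. The \emph{type} of $z\in\mathcal L$ is
the list of sets
\[
 J_\beta(z):=\{i:s_i(z)\le6\beta\},\qquad\beta\in[\zeta,1]\text{ dyadic}.
\]
Types are determined by the signs of at most $N^7$ affine functions on
$\mathcal L$. So there are at most $N^{8m^2}$ of them. Let $\mathcal T(A)$ be
the set of types of points of $A\cap\mathcal L$.

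Put $\alpha_j:=2\gamma-\gamma/(j+1)$ and
$\epsilon_j:=\alpha_{j+1}-\alpha_j$. A \emph{problem of depth $j$} asks for
an $(\alpha_j,\Delta)$-step from some $p'\in\Omega$, where its ball
$K:=B(p',2\Delta/\epsilon_j)$ lies in $B(p,\rho/25)$. The required step is a
problem of depth $0$. To solve a problem, we decrease
$F:=v+\alpha_{j+1}\|\cdot-p'\|$. As before, call $q\in\Omega$ pending if
$F(q)\le F(p')$ and $q$ is not the desired step. A pending point satisfies
\[
 \|q-p'\|\le\Delta/\epsilon_j,\qquad F(q)\ge F(p')-\Delta.
\]

If $\Delta\le\Delta_0$, one basic step suffices. If
$K\cap\mathcal L=\emptyset$, every pending $q$ has
$\dist(q,\mathcal L)>\Delta$. The indices with $|s_i(q)|\le\Delta/M$ belong
to $U$, so there are at most $D+h$ of them. By $\mathsf S(h,2\gamma)$ we can
decrease $F$ by $\gamma\Delta/(50M)$. After $N^{O(m)}$ such steps the problem
is solved.

In the remaining case, call $A\subseteq K$ \emph{rich} if
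$\#\mathcal T(A)\ge N^{-m}\#\mathcal T(K)$. For each dyadic
$\beta\in[\zeta,\Delta]$, take a $\beta$-net of $K$ with at most
$(3/\beta)^D$ points. Among the sets $K\cap B(y,2\beta)$, with $y$ in the net
for $\beta$, fewer than $\exp(N^8)$ are rich in total. With positive
probability, a random sample of $N^{m+8}$ types from $\mathcal T(K)$ meets
$\mathcal T(A)$ for each of these rich sets $A$. Fix such a sample. For each
of its types and each $\beta$, try
$\{q\in K:s_i(q)\le0,\ i\in J_\beta\}$ with the objective $F$. Move to the
best among $p'$ and the accepted points, and let $F^*$ be its value.

Suppose that $q$ is pending and $B(q,\beta)$ is rich. Then some
$z\in\mathcal L$ within $3\beta$ of $q$ has a sampled type, and
\[
 \{i:s_i(q)\le0\}\subseteq J_\beta(z)\subseteq\{i:s_i(q)\le12\beta\}.
\]
So one of the sets tried lies in $C(q)\subseteq\Omega$ and contains
$q+12\beta e$. Therefore
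\begin{equation}\label{eq:rich}
 F^*\le F(q)+24\beta+4\zeta\le F(q)+28\beta.
\end{equation}

Now take one basic step. From then on, as long as the current point $q$ is
pending, $E:=F^*-F(q)$ lies in $[200\zeta,\Delta]$. Choose a dyadic
$\beta\in(E/60,E/30]$. By \eqref{eq:rich}, $B(q,\beta)$ is not rich. Find
recursively an $(\alpha_{j+1},\epsilon_{j+1}\beta/2)$-step from $q$. This is
a problem of depth $j+1$ with ball $B(q,\beta)$, and solving it multiplies
$E$ by at least $1+\epsilon_{j+1}/120$. We repeat this until the current
point is no longer pending.

The number of types drops by a factor $N^m$ at each depth. So the depth is at
most $8m+1$, and $\epsilon_j\ge N^{-O(1)}$. Each problem thus creates
$N^{O(1)}$ subproblems and uses $N^{O(m)}Q$ calls itself. The total is
$N^{O(m)}Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
If $l<L$, Lemmas~\ref{lem:small} and~\ref{lem:large} give successively
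$\mathsf S(m^2,4\gamma_l)$, $\mathsf S(m^3,2\gamma_l)$ and
$\mathsf S(m^4,\gamma_l)$. By Proposition~\ref{prop:active}(i), the last
statement applies to $p_0$ with $\rho=\varrho/4$. If $l=L$, then
$\mathsf S(m^2,\gamma_L)$ applies, by Proposition~\ref{prop:active}(iii). In
both cases we get a $(\gamma_l,\gamma_l\varrho/400)$-step $(x',t')$ from
$p_0$. By \eqref{eq:approx},
\[
 f(x')+\gamma_l\|x'-x\|\le f(x)+2\zeta-\gamma_l\varrho/400
 \le f(x)-\gamma_l\varrho/500.
\]
Moreover $x,x'\in B(c,\varrho)$ and $Q_l\le N^{O(m)}(Q_{l+1}+N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Starting at $0$, apply Proposition~\ref{prop:level} repeatedly with $l=0$.
Since $f$ is admissible, the iterates stay in $\BB$, where $|f|\le1$. Each
iteration that does not find a solution decreases $f$ by
$\gamma_0\varrho_0/500=N^{-O(m)}$. So a solution is found after
$N^{O(m)}Q_0=N^{O(m\log N)}$ calls.
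\end{proof}

\section{A lower bound for continuous selections}\label{sec:low}

We first construct a family of selections of $O(m^2)$ affine functions that
needs about $2^m$ calls and survives errors of size $4^{-m}$ in the
coefficients. We then find it inside a perturbed system in $O(m^5)$
variables. The notation of Sections~\ref{sec:gen} and~\ref{sec:alg} is not
used here. Throughout, $m$ is large.

\subsection{A hidden binary counter}
Let $z=(t_1,\ldots,t_m,x_1,\ldots,x_m)$ with $t_j\in\RR$ and
$x_j\in\RR^{3m}$. Put
\[
 n_0:=3m^2+m,\quad\lambda_j:=3^{-j},\quad\tau:=\lambda_m/10,\quad
 L:=2^m-1,\quad\Sigma:=t_1+\cdots+t_m.
\]
Write $w\in\{0,\ldots,L\}$ in binary as $w_1\cdots w_m$. For $s<L$, let
$\ell(s)$ be the position of the last zero of $s$, which is the digit
switched on in passing from $s$ to $s+1$. Attach a vector
$\pi_s\in\{\pm1\}^{3m}$ to each $s<L$. If $w_j=1$, let $\pi(w,j):=\pi_s$ for
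the largest $s<w$ with $\ell(s)=j$. Let $z_w$ be the point with
$(t_j,x_j)=\lambda_j(1,\pi(w,j))$ if $w_j=1$, and $(t_j,x_j)=0$ if $w_j=0$.
Define $D_w:=\max_jD_{w,j}$, where
\[
 D_{w,j}:=\begin{cases}
 \max\{|t_j|/2,\ \|x_j\|_\infty/4\},&w_j=0,\\
 \max\{|t_j-\lambda_j|,\ \|x_j-t_j\pi(w,j)\|_\infty\},&w_j=1.
 \end{cases}
\]
For $s<L$ and $\ell=\ell(s)$, let $E_s$ be the maximum of
\begin{gather*}
 D_{s,j}\quad(j<\ell),\qquad-t_\ell,\qquad t_\ell-\lambda_\ell,\qquad
 \|x_\ell-t_\ell\pi_s\|_\infty,\\
 |t_j-\lambda_j(1-t_\ell/\lambda_\ell)|,\qquad
 \|x_j-t_j\pi(s,j)\|_\infty\qquad(j>\ell).
\end{gather*}
We have $\|z-z_w\|_\infty\le4D_w$, and the $t$-coordinates differ by at most
$2D_w$. The function $E_s$ vanishes on the segment $[z_s,z_{s+1}]$. The same
two bounds hold with $E_s$ in place of $D_w$ and with $z_w$ replaced by the
point $z'$ of this segment whose $t_\ell$-coordinate is closest to that of
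$z$.

Let $\kappa_s:=t_m/10$ for even $s$ and $\kappa_s:=(\lambda_m-t_m)/10$ for
odd $s$. Then $\kappa_s(z_s)=0$ and $\kappa_s(z_{s+1})=\tau$. Define the
convex functions
\[
 \psi_w:=-\Sigma+4mD_w+2\tau,\qquad\phi_s:=-\Sigma+8mE_s+\kappa_s.
\]
Expanding the absolute values and norms writes each of them as a maximum of
affine functions from one list $G_1,\ldots,G_u$. This list does not depend on
the $\pi_s$. It has $u\le72m^2$ members, with coefficients of modulus at most
$10m$.

Let $\hat G_i$ be any affine functions whose coefficients are within $4^{-m}$
of those of $G_i$. Substituting them gives $\hat\psi_w$ and $\hat\phi_s$,
which differ from $\psi_w$ and $\phi_s$ by at most
\[
 e(z):=4^{-m}(1+n_0\|z\|_\infty).
\]
Put
\[
 \Phi_k:=\min\{\hat\psi_0,\ldots,\hat\psi_k,\hat\phi_0,\ldots,
 \hat\phi_{k-1}\},\qquad\Phi:=\Phi_L,\qquad V_k:=\{z:D_k(z)<\tau\}.
\]
For fixed $\hat G_i$, both $\Phi_k$ and $V_k$ depend only on
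$\pi_0,\ldots,\pi_{k-1}$. We say that $z$ \emph{hits} $s$ if the sign vector
of $x_{\ell(s)}$ is $\pm\pi_s$.

\begin{lemma}\label{lem:counter}
The following hold for $0\le k<L$.
\begin{enumerate}[\upshape (i)]
\item $\Phi(z)\ge0.3\|z\|_\infty-2$. If $\|z-z_L\|_\infty>\tau$, then
$\Phi'(z;d)\le-0.3$ for some $d$ with $\|d\|_\infty=1$.
\item If $z\notin V_k$ and $z$ hits no $s\ge k$, then $\Phi(z)=\Phi_k(z)$.
\item $\Phi=\Phi_{k+1}$ on $V_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The distance bounds give
$\psi_w(z)-\psi_w(z_w)\ge2mD_w\ge\|z-z_w\|_\infty$. Likewise
$\phi_s(z)-\phi_s(z')\ge\|z-z'\|_\infty$. The segment $[z_s,z_{s+1}]$ has
$\ell_\infty$-length $\lambda_{\ell(s)}$, and along it $\phi_s$ decreases
linearly by at least $\lambda_{\ell(s)}/2-\tau$. Hence
\[
 \chi(z)-\chi(z_w)\ge0.4\|z-z_w\|_\infty\quad
 \text{for }\chi\in\{\psi_w,\phi_{w-1}\}.
\]
This gives the first claim. Now let $\hat\chi(z)=\Phi(z)$ for such a $\chi$.
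If $\|z-z_w\|_\infty\ge\tau/(100m)$, then
$\hat\chi(z)-\hat\chi(z_w)\ge0.3\|z-z_w\|_\infty$, and convexity provides
$d$. In the other case $w=L$. Indeed, for $w<L$ we have
$\phi_w(z_w)\le\chi(z_w)-\tau$, and both functions are $18m$-Lipschitz for
$\|\cdot\|_\infty$. This would give $\hat\phi_w(z)<\hat\chi(z)$.

(ii) Note that $2e(z)\le D_w(z)$ whenever $D_w(z)\ge\tau$. Let $w>k$, and let
$w'$ be obtained by clearing the last nonzero digit $j$ of $w$. Then
$\pi(w,j)=\pi_{w-1}$, and $z$ does not hit $w-1$. By \eqref{eq:miss},
$D_{w',j}\le D_w/2$ and $D_w\ge\lambda_j/2\ge\tau$. So each affine piece of
$\psi_{w'}$ is either a piece of $\psi_w$ or is at most $\psi_w-2mD_w$ at
$z$. Thus $\hat\psi_{w'}(z)\le\hat\psi_w(z)$. Iterating gives
$\Phi_k(z)\le\hat\psi_w(z)$ for all $w$.

Let $s\ge k$. Then $D_s\ge\tau$, by assumption if $s=k$ and by the above if
$s>k$. Since $z$ does not hit $s$, \eqref{eq:miss} gives
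$|t_{\ell(s)}|\le E_s$ and $D_s\le\frac43E_s$. Also $|\kappa_s|\le D_s/5$.
Hence
\[
 \phi_s-\psi_s\ge2mD_s-D_s/5-2\tau\ge D_s\ge2e(z),
\]
and $\hat\phi_s(z)\ge\hat\psi_s(z)\ge\Phi_k(z)$.

(iii) The $t$-part of $z_k$ has $\ell_\infty$-distance at least
$\lambda_m/2=5\tau$ from the $t$-part of $z_w$ for $w>k$, and from that of
every point of $[z_s,z_{s+1}]$ for $s>k$. To see this, use a digit in which
$k$ differs from the nearer endpoint. So on $V_k$ we have
$D_w,E_s\ge1.5\tau$ and $|\kappa_s|\le2\tau$. Then $\psi_w$ and $\phi_s$
exceed $\psi_k$ by more than $\tau\ge2e(z)$.
\end{proof}

For a nonempty $J\subseteq\{1,\ldots,u\}$, put
$\hat G_J:=\max_{i\in J}\hat G_i$, and let
\[
 \mathcal J:=\{J:\hat G_J\ge\Phi\text{ on }\RR^{n_0}\}.
\]
This family is closed under taking supersets, and
$\Phi=\min_{J\in\mathcal J}\hat G_J$. After the embedding, an algorithm will
be able to test membership in $\mathcal J$. The next lemma shows that this
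does not help it.

\begin{lemma}\label{lem:query}
Fix the $\hat G_i$, and let the $\pi_s$ be independent and uniform. An
algorithm that asks fewer than $L$ questions of the form ``is
$J\in\mathcal J$?'' outputs a point hitting $L-1$ with probability at most
$2^{1-m}$.
\end{lemma}
\begin{proof}
We may assume the algorithm is deterministic. Number its questions
$J_0,J_1,\ldots$ and answer $J_k$ as follows. If
$\hat G_{J_k}(z)<\Phi_k(z)$ for some $z\notin V_k$, fix such a point
$z^{(k)}$ and answer no. Otherwise, answer yes exactly when
$\hat G_{J_k}\ge\Phi_{k+1}$ on $V_k$. By induction, $J_k$ and $z^{(k)}$
depend only on $\pi_0,\ldots,\pi_{k-1}$, and the output does not depend on
$\pi_{L-1}$. By Lemma~\ref{lem:counter}(ii) and (iii), all answers are
correct unless some $z^{(k)}$ hits some $s\ge k$. A point independent of
$\pi_s$ hits $s$ with probability at most $2^{1-3m}$. So the success
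probability is at most $L^22^{1-3m}\le2^{1-m}$.
\end{proof}

\subsection{Cancelling the noise}
Given a large $n$, put
\[
 m:=\lfloor(n/1000)^{1/5}\rfloor,\quad b:=10m^3,\quad n_1:=n-n_0,\quad
 \sigma:=n^{-10},\quad\alpha:=n^{-13}.
\]
Since $ub\le n_1$, there are disjoint sets
$B_1,\ldots,B_u\subseteq\{1,\ldots,n_1\}$ of size $b$. Let $\mathcal B$ be
their $u\times n_1$ incidence matrix, and let $C$ be $\mathcal B$ with
$n^{-4}$ added to each entry. The variables are
$(z,y)\in\RR^{n_0}\times\RR^{n_1}$. The unperturbed functions are the $u$
entries of $-Cy$, together with $n^2$ copies of each $y_j$. With $R:=n^5$,
these data are $n^{20}$-bounded.

With probability $1-o(1)$, all noise coefficients have modulus at most
$\sigma n$. We condition on noise in the coefficients of $y$ that satisfies
this bound. A \emph{choice} $\omega\in\{1,\ldots,n^2\}^{n_1}$ selects one
perturbed copy $Y_j$ of each $y_j$. With $\bar z:=(z,1)$ we have
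\[
 Y=H_\omega y+\sigma\Xi_\omega\bar z,\qquad\|H_\omega-I\|\le n^{-8},
\]
where $\Xi_\omega$ is a standard Gaussian matrix. In the coordinates $(z,Y)$,
the first $u$ perturbed functions are
\[
 (f_1,\ldots,f_u)^T=\sigma\Gamma_\omega\bar z-C_\omega Y,\qquad
 \Gamma_\omega:=\Xi+C_\omega\Xi_\omega.
\]
Here $\Xi$ is a standard Gaussian matrix independent of all $\Xi_\omega$. The
matrix $C_\omega$ is fixed by the conditioning, and its entries are within
$n^{-7}$ of those of $C$. So its entries are at least $n^{-4}/2$, its row
sums are $c_i=b+O(n^{-3})$, and $\|C_\omega-\mathcal B\|=O(n^{-3})$. Define
$\hat G_i$ by
\begin{equation}\label{eq:hat}
 f_i=\alpha(1+c_i)\hat G_i(z)-(C_\omega Y)_i.
\end{equation}
Call $\omega$ \emph{good} if the coefficients of each $\hat G_i$ are within
$4^{-m}$ of those of $G_i$.

\begin{lemma}\label{lem:good}
A good choice exists with probability $1-o(1)$.
\end{lemma}
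\begin{proof}
The choice $\omega$ is good exactly when each entry of
$\Gamma_\omega/\sqrt{b+1}$ lies in a prescribed subinterval of
$[-n^{-2},n^{-2}]$, of length
$2\cdot4^{-m}n^{-3}\sqrt{b+1}\,(1+O(n^{-3}))$. There are at most $n$ entries.
They are centered Gaussians whose covariance matrix is $I+O(n^{-3})$ in
operator norm. Hence $\omega$ is good with probability $(1+o(1))p^u$,
uniformly in $\omega$, where
\[
 p:=\Big(2\cdot4^{-m}n^{-3}\sqrt{(b+1)/2\pi}\Big)^{n_0+1}
 \ge\exp(-5m^3)=\exp(-b/2).
\]

Let $\omega$ and $\omega'$ agree in $k_i$ places of $B_i$. Up to an error
$O(n^{-3})$ in operator norm, the only correlations between the two
normalized matrices are between corresponding entries. In row $i$ they equal
$\rho_i:=(k_i+1)/(b+1)$. If $k_i>b/2$, we drop the conditions on row $i$ for
$\omega'$, which costs a factor $1/p\le\exp(k_i)$. If $k_i\le b/2$, then
$\rho_i\le2/3$. The correlations in such a row multiply the maximum of the
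joint density by
\[
 (1-\rho_i^2)^{-(n_0+1)/2}\le\exp\big((n_0+1)\rho_i^2\big)
 \le\exp\big(k_i+2(n_0+1)/b^2\big).
\]
The covariance matrix of the retained entries has eigenvalues at least $1/4$,
so the error term changes this maximum by a factor $1+o(1)$. Since
$u(n_0+1)/b^2\to0$, both choices are good with probability at most
$(1+o(1))p^{2u}\exp(\sum_ik_i)$. The average of the last factor over all
pairs is at most $(1+2n^{-2})^n=1+o(1)$. The second moment inequality, applied
to the number of good choices, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix a perturbation with all noise coefficients at most $\sigma n$ in modulus,
and fix a good choice for it. For each sequence $(\pi_s)$, define the max-min
selection
\[
 f:=\min_{J\in\mathcal J}\chi_J,\qquad
 \chi_J:=\max\Big\{\max_jY_j,\ \max_{i\in J}f_i\Big\}.
\]
We work in the coordinates $(z,Y)$, which distort distances by a factor at
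most $2$. If $v=\chi_J(z,Y)$ and $i\in J$, then \eqref{eq:hat} gives
$(1+c_i)(v-\alpha\hat G_i(z))\ge(C_\omega(v\one-Y))_i$. Since
$v\one-Y\ge0$, we obtain
\begin{equation}\label{eq:sharp}
 v-\alpha\hat G_J(z)\ge n^{-5}\|v\one-Y\|_\infty.
\end{equation}
Also $\chi_J(z,\alpha\hat G_J(z)\one)=\alpha\hat G_J(z)$. Hence
$f(z,Y)\ge\alpha\Phi(z)$, with equality for $Y=\alpha\Phi(z)\one$.

At the original origin, $f\le\sigma n$. By \eqref{eq:sharp} and
Lemma~\ref{lem:counter}(i), $f\le\sigma n$ implies $\|z\|_\infty\le4n^4$ and
$\|Y\|_\infty\le1$. So $f$ is admissible.

Next we locate the points of small slope. Let $v=f(z,Y)$, and call
$J\in\mathcal J$ active if $\chi_J(z,Y)=v$. Suppose some active $J$ has
$v>\alpha\hat G_J(z)$. By convexity and \eqref{eq:sharp}, moving $Y$ towards
$\alpha\hat G_J(z)\one$ decreases $f$ at a rate of at least $n^{-6}$.
Otherwise, \eqref{eq:sharp} gives $Y=v\one$. Then any $J\in\mathcal J$ with
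$\hat G_J(z)=\Phi(z)$ is active, and so $v=\alpha\Phi(z)$. If
$\|z-z_L\|_\infty>\tau$, move $z$ in the direction given by
Lemma~\ref{lem:counter}(i), keeping $Y=\alpha\Phi(z)\one$. This decreases $f$
at a rate of at least $n^{-14}$. Thus every point with
$|\nabla f|\le n^{-20}$ has $\|z-z_L\|_\infty\le\tau$. As
$\exp(-n^{1/5})\le\tau$, every solution has
$\|z-z_L\|_\infty\le2\tau<\lambda_m$, and therefore hits $L-1$.

Finally, an oracle call can be simulated by $u$ membership questions: sort
the values of $f_1,\ldots,f_u$ and find the shortest initial segment that
belongs to $\mathcal J$. By Lemma~\ref{lem:query}, an algorithm making fewer
than $L/u$ calls succeeds with probability at most $2^{1-m}$ for some sequence
$(\pi_s)$. Since $L/u=\exp(\Omega(n^{1/5}))$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:con}

For polynomially bounded data, a Gaussian perturbation of the constant and
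linear coefficients lowers the oracle complexity of approximate local
minimization, over all admissible continuous selections, from exponential to
$\exp(n^{1/5+o(1)})$. The exponent $1/5$ cannot be improved, even for affine
functions. Two questions remain open. The first is whether the upper bound can
be matched by the number of arithmetic operations. The second is whether the
complexity is smaller when a max-min formula is fixed before the perturbation
is drawn; the upper bound covers this case, but the lower bound does not.

\end{document}
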